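\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\de}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\bg}{\bar\gamma}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Internal Habit Formation with Cobb--Douglas-Type Technologies\\ and Degenerate Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aleandri, Bondi and Gozzi proved that the value function of a stochastic growth model with a multiplicative internal habit is a classical solution of its HJB equation. They assume a linear technology, one habit stock, nondegenerate noise and a cap on consumption. We prove that the value function is $C^2$ in a setting where the equation is neither elliptic nor reducible to one dimension. We allow any number of habit stocks, any covariance matrix (including zero), and a class of concave technologies containing the AK, Cobb--Douglas and Jones--Manuelli ones. The theorem requires risk aversion above one, total habit intensity below one and no cap. It also requires a finite value if the technology is linear, and otherwise a discount rate above an explicit number, which is zero when the habits carry no noise. With a cap, a finite value still yields local $C^{1,1}$ regularity, and $C^2$ regularity under nondegenerate noise, but an example shows that $C^2$ regularity can fail without noise. In all these cases the optimal control exists, is unique and has feedback form.
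\end{abstract}

\noindent\textbf{Keywords:} Habit formation; Stochastic growth; Degenerate Hamilton--Jacobi--Bellman equation; Classical solution; Optimal feedback; Second variation.

\medskip
\noindent\textbf{Mathematics Subject Classification (2020):} 49L12; 49L20; 49N60; 91B62; 93E20.

\section{Introduction}

Habits entered optimal growth theory with \cite{RH73}, who worked with a neoclassical production function. \cite{COW97,COW00} combined a linear technology with the multiplicative utility $(c/h^\gamma)^{1-\sigma}/(1-\sigma)$, where $c$ is consumption and $h$ the habit stock. This utility is not jointly concave, and the optimality of their solution was established by \cite{BG20} through dynamic programming.

The closest work to ours is \cite{ABG25}, which adds independent, nonzero Brownian shocks to capital and habit. For $\sigma>1$, a sufficiently large discount rate, and consumption capped by a multiple $Rk$ of capital, Theorems 5.4 and 6.6 of that paper show that the value function $V$ is a classical solution of the Hamilton--Jacobi--Bellman (HJB) equation and that there is a unique optimal feedback. The regularity comes from elliptic theory, so the habit must have a shock of its own. In the usual specification, however, the habit is just an average of past consumption, and the HJB equation is degenerate. With one habit and a linear technology, homogeneity reduces the equation to one variable. With decreasing returns, or with two habits, this reduction is lost as well.

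We prove classical regularity without ellipticity or homogeneity. Our model has $\sigma>1$, $m\ge1$ habits with total intensity $\bg=\gamma_1+\dots+\gamma_m$, an arbitrary covariance matrix, and a cap $R\in(0,\infty]$. The technology $F$ belongs to a class (Assumption \ref{ass:F}) that contains $Ak^\alpha+Bk$ for all $A\ge0$, $B\in\R$ and $\alpha\in(0,1)$. We assume that $V$ is finite at one point, and that $\bg<1$ if $R=\infty$. The results are as follows.
\begin{enumerate}
\item[(i)] $V$ is locally $C^{1,1}$ and solves the HJB equation almost everywhere (Theorems \ref{th:C11} and \ref{th:ae}).
\item[(ii)] There is a unique optimal control, given by a locally Lipschitz feedback (Theorem \ref{th:ver}).
\item[(iii)] Let $R=\infty$ and, if $F$ is nonlinear, let the discount rate exceed the number $\theta_0$ in \eqref{eq:theta0}. Then, \emph{for every covariance matrix}, $V$ is a $C^2$ solution of the HJB equation and the feedback is $C^1$. This is the main result, Theorem \ref{th:main}(b). Under nondegenerate noise, $V$ is $C^2$ without these two conditions (Theorem \ref{th:main}(a)).
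\item[(iv)] With a cap and no noise, $V$ can fail to be $C^2$ (Proposition \ref{pr:counter}).
\end{enumerate}
Statement (ii) and the nondegenerate part of (iii) contain the two theorems of \cite{ABG25} quoted above. The degenerate part covers the uncapped Cobb--Douglas economy with shocks to capital only and $\bg<1$, at every positive discount rate (Corollary \ref{co:ramsey}). We do not treat $R=\infty$ with $\bg\ge1$. For nonlinear $F$, degenerate noise and a discount rate at most $\theta_0$, we obtain only (i) and (ii).

Two known ideas underlie the proof. The first is to take logarithms of consumption, as in geometric programming. \cite{KP25} use this change of variables for a habit that is a geometric average of past consumption; for our arithmetic averages, H\"older's inequality gives the required convexity. The second is to identify the Hessian with the value of a quadratic problem along the optimal path. \cite{S91a,S91b} proved second-order differentiability for deterministic models under strong concavity, and \cite{KS06} used such a quadratic problem for optimal investment, approximating its solution by bounded perturbations. Those results do not apply here: the problem is stochastic, the horizon is infinite, and the curvature is not uniform. The main new step is to show that the second variation loses no mass at infinity. It combines two Hardy-type inequalities, weighted by the shadow prices of capital and habits, with a matching upper bound on the Hessian. For related results with one state variable and nonvanishing noise, see \cite{SS15} and, on the Ramsey problem without a cap, \cite{HK19}.

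Section \ref{sec:model} sets out the model, and Section \ref{sec:HJB} rewrites it in logarithmic variables. Section \ref{sec:prop} proves convexity and $C^{1,1}$ regularity. Section \ref{sec:ver} constructs the optimal feedback. Section \ref{sec:classical} contains the main theorem and the counterexample. Two technical proofs are given in Appendix \ref{app}.

\section{The Model}\label{sec:model}

Let $W$ be the canonical $d$-dimensional Brownian motion with its augmented filtration. Fix $\rho_1,\dots,\rho_m>0$ and arbitrary vectors $\beta_0,\dots,\beta_m\in\R^d$, any of which may vanish. Capital $k$ and the habits $h=(h^1,\dots,h^m)$ start from positive values and follow
\begin{equation}\label{eq:state}
\de k_t=(F(k_t)-c_t)\,\de t+k_t\,\beta_0\cdot\de W_t,\qquad
\de h^i_t=\rho_i(c_t-h^i_t)\,\de t+h^i_t\,\beta_i\cdot\de W_t .
\end{equation}
Fix $R\in(0,\infty]$. A positive, progressively measurable process $c$ with locally integrable paths is \emph{admissible} if capital stays positive at all times and $c\le Rk$. Given $\theta>0$, $\sigma>1$ and $\gamma_1,\dots,\gamma_m>0$, put $s=\sigma-1$, $\bg=\sum_i\gamma_i$ and $h^\gamma=\prod_i(h^i)^{\gamma_i}$. The value function is
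\[
V(k_0,h_0)=\sup_{c\text{ admissible}}\E\int_0^\infty \frac{e^{-\theta t}}{1-\sigma}\Big(\frac{c_t}{h_t^\gamma}\Big)^{1-\sigma}\de t .
\]
Our condition on the technology is stated in terms of the wage $w(k)=F(k)-kF'(k)$.

\begin{assumption}\label{ass:F}
$F\in C^2((0,\infty))$ and $B:=\inf F'>-\infty$. Either $F(k)=Bk$, or there are $\alpha\in(0,1)$ and $\bar\alpha\ge\alpha$ such that
\[
\alpha w(k)\le kw'(k)\le\bar\alpha w(k)\quad(k>0),\qquad \lim_{k\downarrow0}k^{-\alpha}w(k)>0 .
\]
In the linear case $w\equiv0$, and we set $\alpha=\bar\alpha=1/2$.
\end{assumption}

\begin{assumption}\label{ass:V}
$V$ is finite at some point. If $R=\infty$, then $\bg<1$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:F} holds for every finite sum $F(k)=Bk+\sum_jA_jk^{\alpha_j}$ with $B\in\R$, $A_j>0$ and $\alpha_j\in(0,1)$: take $\alpha=\min_j\alpha_j$ and $\bar\alpha=\max_j\alpha_j$. The model of \cite{ABG25} has $m=1$, $F$ linear, $R<\infty$, and $\beta_0,\beta_1$ orthogonal and nonzero. By Proposition 4.2 of that paper, its hypotheses imply Assumption \ref{ass:V}.
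\end{remark}

For nonlinear technologies, finiteness can be checked by means of the number
\begin{equation}\label{eq:theta0}
\theta_0=s\sum_{i=1}^m\gamma_i\Big(\frac{s\bg-1}{2}\,\beta_i\cdot\beta_i-\rho_i\Big)^+ .
\end{equation}
Note that $\theta_0=0$ if the habits carry no noise or small noise, or if $s\bg\le1$. The next result is proved in Appendix \ref{app}.

\begin{proposition}\label{pr:finite}
Let $F$ be nonlinear and satisfy Assumption \ref{ass:F}. If $\theta>\theta_0$, then $V$ is finite everywhere. If $m=1$, $\beta_0\cdot\beta_1=0$, $\sup F<\infty$ and $\theta\le\theta_0$, then $V\equiv-\infty$.
\end{proposition}

Assumptions \ref{ass:F} and \ref{ass:V} are in force from now on. The letter $C$ denotes positive constants depending only on the data of the model, and $|\cdot|$ is the maximum norm.

Since $w'=-kF''$, the function $F$ is concave. The function $F_0(k)=F(k)-Bk$ is nonnegative, nondecreasing and at most $C(1+k)$. In terms of the stochastic exponentials $\cE^0_t=\cE(Bt+\beta_0\cdot W_t)$ and $\cE^i_t=\cE(-\rho_it+\beta_i\cdot W_t)$, equations \eqref{eq:state} read
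\begin{equation}\label{eq:voc}
k_t=\cE^0_t\Big(k_0+\int_0^t\frac{F_0(k_u)-c_u}{\cE^0_u}\,\de u\Big),\qquad
h^i_t=\cE^i_t\Big(h^i_0+\rho_i\int_0^t\frac{c_u}{\cE^i_u}\,\de u\Big).
\end{equation}
By Gronwall's lemma, for each $T$ there is a finite random variable $\Theta_T$, not depending on the control or the initial state, such that for $t\le T$, as long as capital is positive,
\begin{equation}\label{eq:resource}
k_t+\int_0^tc_u\,\de u\le\Theta_T(1+k_0),\qquad h^i_0/\Theta_T\le h^i_t\le\Theta_T(1+k_0+h_0^i).
\end{equation}

\section{HJB Equation: Logarithmic Variables}\label{sec:HJB}

With $(q_0,\dots,q_m)=(k,h)$, the HJB equation on $(0,\infty)^{m+1}$ is
\begin{equation}\label{eq:HJB}
\theta V=\frac12\sum_{i,j=0}^m(\beta_i\cdot\beta_j)q_iq_jV_{q_iq_j}
+\sup_{0<c\le Rk}\Big\{\frac{(c/h^\gamma)^{1-\sigma}}{1-\sigma}+(F(k)-c)V_k+\sum_{i=1}^m\rho_i(c-h^i)V_{h^i}\Big\}.
\end{equation}
We use the state $z=(x,y)=(\log k,\log h^1,\dots,\log h^m)$ and the control $a=c/k$. Put $f(x)=F(k)/k$ and $\varphi(x)=w(k)/k\ge0$. Assumption \ref{ass:F} gives
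\begin{equation}\label{eq:f}
f\ge B,\qquad f'=-\varphi,\qquad F'(k)=f-\varphi,\qquad |\varphi'|\le C\varphi,\qquad \alpha\varphi\le w'(k)\le\bar\alpha\varphi .
\end{equation}
If $F$ is nonlinear, then $k^{-\alpha}w(k)$ is nondecreasing with a positive limit at $0$, so that
\begin{equation}\label{eq:f0}
C^{-1}k^{\alpha-1}\le\varphi\le Ck^{\alpha-1}\ \text{ and }\ f\le C\varphi\quad\text{for }k\le1,\qquad f(-\infty)=\infty .
\end{equation}

Let $\cA$ be the set of progressively measurable, locally integrable processes with $0<a\le R$. The state $Z=Z^{z,a}=(x_t,y_t)$ has additive noise $(\beta_i\cdot W)_{i=0}^m$ and drift $b(Z,a)$, where
\[
b_0(z,a)=f(x)-a-\tfrac12\beta_0\cdot\beta_0,\qquad b_i(z,a)=\rho_iae^{x-y_i}-\rho_i-\tfrac12\beta_i\cdot\beta_i .
\]
As $f$ is nonincreasing, $x_t$ exists for all times, and then so does $y_t$ by \eqref{eq:voc}. Thus, from any initial state, $c=ak$ identifies $\cA$ with the admissible plans. The function $U=-sV$ satisfies
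\[
U(z)=\inf_{a\in\cA}I(z,a),\qquad I(z,a)=\E\int_0^\infty e^{-\theta t}\ell(Z_t,a_t)\,\de t,\qquad \ell(z,a)=a^{-s}e^{-s(x-\gamma\cdot y)} .
\]
We also write $U(k,h)$ for $U(z)$, so that $U_x=kU_k$. Equation \eqref{eq:HJB} becomes
\begin{equation}\label{eq:HJBlog}
\theta U=\cL U+H(z,\nabla U),\qquad H(z,p)=\inf_{0<a\le R}\{\ell(z,a)+b(z,a)\cdot p\},
\end{equation}
where $\cL=\frac12\sum_{i,j}(\beta_i\cdot\beta_j)\partial_{z_i}\partial_{z_j}$ has constant coefficients. Differentiation in $a$ gives the following lemma.

\begin{lemma}\label{le:H}
On the open set where $\Pi(z,p):=-p_0+\sum_i\rho_ie^{x-y_i}p_i$ is positive, the infimum defining $H$ is attained only at
\[
\hat a(z,p)=\min\big\{R,\ \big(s\,\ell(z,1)/\Pi(z,p)\big)^{1/\sigma}\big\}.
\]
On this set $\hat a$ and $H$ are locally Lipschitz. If $R=\infty$, then $\hat a$ is smooth and $\hat a\,\Pi=s\,\ell(z,\hat a)$.
\end{lemma}

\section{Properties of the Value Function}\label{sec:prop}

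We show that $U$ is both semiconcave and semiconvex. Semiconcavity comes from moving the initial state while keeping $a$ fixed.

\begin{lemma}\label{le:flow}
For every $a\in\cA$ and $t\ge0$, we have $|Z^{z',a}_t-Z^{z,a}_t|\le|z'-z|$. The first and second derivatives of $z\mapsto\log\ell(Z^{z,a}_t,a_t)$ are bounded by $C$.
\end{lemma}

\begin{proof}
The derivative of $x_t$ with respect to its initial value is
\begin{equation}\label{eq:Phi}
\Phi_t=\exp\Big(-\int_0^t\varphi(x_u)\,\de u\Big)\in(0,1].
\end{equation}
The second derivative is $-\Phi_t\int_0^t\varphi'(x_u)\Phi_u\,\de u$, of modulus at most $C\int_0^t\varphi(x_u)\Phi_u\,\de u\le C$. By \eqref{eq:voc},
\[
y^i_t=\log\cE^i_t+\log\Big(e^{y_i}+\rho_i\int_0^t\frac{a_u}{\cE^i_u}\,e^{x_u}\,\de u\Big).
\]
Normalize the terms in parentheses to a probability measure, and differentiate in a direction $(\xi,\eta)$. The first derivative of $y^i_t$ is the mean of the derivatives $\eta_i$ and $\Phi_u\xi$ of the exponents. The second is their variance plus the mean of the second derivatives of the exponents. Both claims follow, since $\log\ell$ is affine in $z$.
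\end{proof}

\begin{proposition}\label{pr:basic}
$U$ is finite everywhere and nonincreasing in $k$. For $|\zeta|\le1$,
\begin{equation}\label{eq:semi}
U(z+\zeta)\le e^{C|\zeta|}U(z),\qquad U(z+\zeta)+U(z-\zeta)\le(2+C|\zeta|^2)U(z).
\end{equation}
Moreover,
\begin{equation}\label{eq:hbounds}
U(k,\tilde h)\le U(k,h)\prod_i\big(1\vee(\tilde h^i/h^i)\big)^{s\gamma_i},\qquad U(k,h)\ge C^{-1}\Big(\frac{h^\gamma}{1+k}\Big)^s .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma \ref{le:flow}, each $I(\cdot,a)$ satisfies \eqref{eq:semi}. Hence so does $U$, which is therefore finite everywhere. Since $F_0$ is nondecreasing, \eqref{eq:voc} shows that a plan $c$ remains admissible when $k_0$ is increased. Using the same plan from $h$ and from $\tilde h$ gives the first bound in \eqref{eq:hbounds}. For the second, keep only the cost on $[0,1]$, and use \eqref{eq:resource} together with Jensen's inequality $\int_0^1c^{-s}\de t\ge(\int_0^1c\,\de t)^{-s}$.
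\end{proof}

For convexity we use the classical substitution $K=k^{1-\alpha}$ from the Cobb--Douglas growth model.

\begin{proposition}\label{pr:convex}
$\log U$ is a convex function of $(K,y)$, and also of $(k,y)$.
\end{proposition}

\begin{proof}
With $\Xi(K)=k^{-\alpha}F(k)$, It\^o's formula gives
\[
\de K=(1-\alpha)\Big(\Xi(K)-cK^{-\alpha/(1-\alpha)}-\tfrac\alpha2(\beta_0\cdot\beta_0)K\Big)\de t+(1-\alpha)K\beta_0\cdot\de W .
\]
We have $\Xi'(K)=f-\varphi/(1-\alpha)$, whose derivative in $x$ is $(\alpha\varphi-w')/(1-\alpha)\le0$. So the drift is jointly concave in $(K,\log c)$.

Take admissible plans $c,\tilde c$ from two initial states, with paths $(K,h)$ and $(\tilde K,\tilde h)$, and let $\lambda\in(0,1)$. Start from the convex combination of the initial values of $(K,y)$ and consume $\hat c=c^{1-\lambda}\tilde c^{\lambda}$. Denote the resulting path by $(\hat K,\hat h)$. The process $(1-\lambda)K+\lambda\tilde K$ is a subsolution of the equation for $\hat K$. Dividing by the stochastic exponential of the noise and comparing ordinary differential equations, we get
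\[
\hat K\ge(1-\lambda)K+\lambda\tilde K\ge K^{1-\lambda}\tilde K^\lambda .
\]
Hence $\hat k\ge k^{1-\lambda}\tilde k^\lambda$, and $\hat c$ is admissible. H\"older's inequality in \eqref{eq:voc} gives $\hat h^i\le(h^i)^{1-\lambda}(\tilde h^i)^\lambda$. By H\"older's inequality again, the cost of $\hat c$ is at most the weighted geometric mean of the two costs. This proves the first claim. The second follows because $U$ is nonincreasing in $K$ and $K$ is concave in $k$.
\end{proof}

\begin{theorem}\label{th:C11}
$U\in C^{1,1}_{\rm loc}(\R^{m+1})$, and $|\nabla U|+|D^2U|\le CU$ almost everywhere. Moreover $U_{y_i}>0$ and $U_x\le0$ everywhere, and $U_x<0$ if $R=\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:semi} and Proposition \ref{pr:convex}, $U$ is locally semiconcave and locally semiconvex. Such a function is locally $C^{1,1}$ \citep[Corollary 3.3.8]{CS04}. The bound on $\nabla U$ and the upper bound on $D^2U$ follow from \eqref{eq:semi}. Convexity in $(k,y)$ gives the lower bound $D^2U\ge\operatorname{diag}(U_x,0,\dots,0)$.

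If $a$ has finite cost, then
\[
\partial_{y_i}I(z,a)=s\gamma_i\,\E\int_0^\infty e^{-\theta t}\ell(Z_t,a_t)\frac{h^i_0\cE^i_t}{h^i_t}\,\de t .
\]
By \eqref{eq:resource} and Jensen's inequality on $[0,1]$, this has a positive lower bound, uniformly in $a$ and locally uniformly in $z$. Hence $U_{y_i}>0$.

Let $R=\infty$. Take a plan $c$ from $(1,h)$ with finite cost and running cost $\ell_t$. Fix $\lambda>1$ and let $\vartheta_n=n\wedge\inf\{t:\int_0^tc_u/\cE^0_u\,\de u\ge n\}$. By \eqref{eq:voc}, the plan equal to $\lambda c$ before $\vartheta_n$ and to $c$ afterwards is admissible from $k_0=1+\lambda n$, and it multiplies each habit by at most $\lambda$. Thus
\[
U(1+\lambda n,h)\le\lambda^{-s(1-\bg)}\E\int_0^\infty e^{-\theta t}\ell_t\,\de t+\lambda^{s\bg}\E\int_{\vartheta_n}^\infty e^{-\theta t}\ell_t\,\de t .
\]
Letting $n\to\infty$ and then $\lambda\to\infty$, we find $U(k,h)\to0$ as $k\to\infty$. Since $U(\cdot,h)$ is positive and convex, $U_k<0$.
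\end{proof}

We shall also use the dynamic programming principle.

\begin{proposition}\label{pr:DPP}
For every $a\in\cA$ and every bounded stopping time $\tau$,
\begin{equation}\label{eq:cond}
\E\big[e^{-\theta\tau}U(Z_\tau)\big]\le\E\int_\tau^\infty e^{-\theta t}\ell(Z_t,a_t)\,\de t .
\end{equation}
Furthermore, $U(z)=\inf_{a\in\cA}\E[\int_0^\tau e^{-\theta t}\ell(Z_t,a_t)\,\de t+e^{-\theta\tau}U(Z_\tau)]$, where $\tau$ may depend on $a$.
\end{proposition}

\begin{proof}
Once the Brownian path up to $\tau$ is frozen, $a_{\tau+\cdot}$ is almost surely an element of $\cA$ for the shifted Brownian motion. This is the usual conditioning argument, see \cite{CTT16}, and it gives \eqref{eq:cond} and the inequality ``$\ge$''. Conversely, fix $\varepsilon>0$. By Lemma \ref{le:flow}, we can partition $\R^{m+1}$ into countably many cubes, each with one control $a'$ such that $I(\cdot,a')\le(1+\varepsilon)U$ on the whole cube. At time $\tau$, switch to the control of the cube containing $Z_\tau$. Letting $\varepsilon\downarrow0$ gives ``$\le$''.
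\end{proof}

\section{Verification Theorem}\label{sec:ver}

By Theorem \ref{th:C11}, $\Pi(z,\nabla U(z))>0$. Hence $a^*(z)=\hat a(z,\nabla U(z))$ is positive and locally Lipschitz. The function
\[
\Delta(z,a)=\ell(z,a)+b(z,a)\cdot\nabla U(z)-H(z,\nabla U(z))
\]
is nonnegative and vanishes only at $a=a^*(z)$.

\subsection{$V$ Solves the HJB Equation Almost Everywhere}

\begin{theorem}\label{th:ae}
$U$ satisfies \eqref{eq:HJBlog} almost everywhere. For every $a\in\cA$, the process
$e^{-\theta t}U(Z_t)+\int_0^te^{-\theta u}(\ell-\Delta)(Z_u,a_u)\,\de u$
is a local martingale. If $\tau$ is a bounded stopping time up to which $Z$ is bounded, then
\begin{equation}\label{eq:dynkin}
U(z)+\E\int_0^\tau e^{-\theta t}\Delta(Z_t,a_t)\,\de t=\E\Big[\int_0^\tau e^{-\theta t}\ell(Z_t,a_t)\,\de t+e^{-\theta\tau}U(Z_\tau)\Big].
\end{equation}
\end{theorem}

\begin{proof}
Let $\nabla U$ be differentiable at $z$. Let $\psi^\pm$ be the second-order Taylor polynomial of $U$ at $z$, plus or minus $\varepsilon$ times the squared Euclidean distance to $z$. Write $G\psi=\cL\psi+H(\cdot,\nabla\psi)-\theta\psi$.

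Near $z$ we have $U\le\psi^+$. Apply Proposition \ref{pr:DPP} with a constant control, stopped at time $t$ or on leaving a small ball. Dividing by $t$ and letting $t\downarrow0$ gives $G\psi^+(z)\ge0$.

Suppose that $G\psi^-(z)>0$. By Lemma \ref{le:H}, there are $\delta>0$ and a ball around $z$ in which $G\psi^-\ge\delta$ and $U\ge\psi^-$, and on whose boundary $U\ge\psi^-+\delta$. For any $a$, let $\tau$ be the minimum of $1$ and the exit time. It\^o's formula gives
\[
\E\Big[\int_0^\tau e^{-\theta t}\ell\,\de t+e^{-\theta\tau}U(Z_\tau)\Big]\ge U(z)+\delta e^{-\theta}\,\E[\tau+1_{\{\tau<1\}}]\ge U(z)+\delta e^{-\theta},
\]
contradicting Proposition \ref{pr:DPP}. Letting $\varepsilon\downarrow0$ yields \eqref{eq:HJBlog} at $z$, and hence almost everywhere.

Consequently $\cL U$ equals the continuous function $\theta U-H(\cdot,\nabla U)$ in the sense of distributions. Let $U^\varepsilon$ be mollifications of $U$. Since $\cL$ has constant coefficients, $U^\varepsilon$, $\nabla U^\varepsilon$ and $\cL U^\varepsilon$ converge locally uniformly. Passing to the limit in It\^o's formula for $U^\varepsilon$ proves the remaining claims.
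\end{proof}

\subsection{The Closed Loop Equation}

The equation with drift $b(z,a^*(z))$ has a unique strong solution $Z$ from any initial point, up to the time $\tau_\infty=\lim_n\tau_n$, where
\begin{equation}\label{eq:taun}
\tau_n=n\wedge\inf\{t:|Z_t|\ge n\}.
\end{equation}
Along this solution we write $a_t=a^*(Z_t)$, $c_t=a_tk_t$, $r^i_t=\rho_ic_t/h^i_t$, $\varphi_t=\varphi(x_t)$, and
\[
S_t=e^{-\theta t}U(Z_t),\quad L_t=e^{-\theta t}\ell(Z_t,a_t),\quad N_t=-e^{-\theta t}U_x(Z_t),\quad P^i_t=e^{-\theta t}U_{y_i}(Z_t).
\]
The shadow prices $N$ and $P^i$ lie in $[0,CS]$. The symbol $\doteq$ means equality up to the differential of a local martingale. When a process and its drift are bounded up to a bounded stopping time, the stopped local martingale is bounded, and we take expectations without further comment.

\begin{lemma}\label{le:adj}
Let $R=\infty$. On $[0,\tau_\infty)$,
\begin{gather}
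sL=aN+\sum_ir^iP^i,\label{eq:FOC}\\
\de N\doteq(\varphi-a)N\,\de t,\qquad \de P^i\doteq(r^iP^i-s\gamma_iL)\,\de t.\label{eq:adj}
\end{gather}
\end{lemma}

\begin{proof}
Equation \eqref{eq:FOC} is the last assertion of Lemma \ref{le:H}. Fix a stopping time $\tau\le\tau_n$ and regard $a$ as an open loop control on $[0,\tau]$. As a function of the initial point, the right side of \eqref{eq:dynkin} dominates $U$, and it equals $U$ at $z$. So the two gradients agree at $z$. By Lemma \ref{le:flow}, we may differentiate under the expectation. Let $J$ solve $\dot J=D_zb(Z,a)J$ with $J_0=\mathrm{Id}$. We find that
\[
J_t^\top e^{-\theta t}\nabla U(Z_t)+\int_0^tJ_u^\top e^{-\theta u}\nabla_z\ell(Z_u,a_u)\,\de u
\]
has the same expectation at all stopping times $\tau\le\tau_n$. It is therefore a martingale up to $\tau_n$. Multiplying by $(J^\top)^{-1}$ gives
\[
\de\big(e^{-\theta t}\nabla U(Z_t)\big)\doteq-e^{-\theta t}\big(\nabla_z\ell+D_zb^\top\nabla U\big)\de t .
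\]
The components of this equation are the equation for $P^i$ and $\de N\doteq(\varphi N-sL+\sum_ir^iP^i)\,\de t$. Now use \eqref{eq:FOC}.
\end{proof}

\begin{theorem}\label{th:ver}
Under Assumptions \ref{ass:F} and \ref{ass:V}, the system \eqref{eq:state} with the locally Lipschitz feedback
\begin{equation}\label{eq:feedback}
c=\Gamma_V(k,h):=\min\Big\{Rk,\ \Big(\frac{(h^\gamma)^{\sigma-1}}{V_k-\sum_i\rho_iV_{h^i}}\Big)^{1/\sigma}\Big\}
\end{equation}
has a unique global strong solution with positive components. This feedback gives the unique optimal control, up to $\mathbb P\otimes\de t$-null sets, and $\E[S_{\tau_n}]\to0$. For every $a\in\cA$ of finite cost,
\begin{equation}\label{eq:fund}
I(z,a)=U(z)+\E\int_0^\infty e^{-\theta t}\Delta(Z^{z,a}_t,a_t)\,\de t .
\end{equation}
\end{theorem}

\begin{proof}
Note that $\Gamma_V=ka^*$. On $\{\tau_\infty<\infty\}$, \eqref{eq:resource} shows that $y$ is bounded and $x$ is bounded above on $[0,\tau_\infty)$. To prove that $\tau_\infty=\infty$, it remains to bound $x$ from below there. If $R<\infty$, this follows from $f-a\ge B-R$.

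If $R=\infty$, then $M_t=N_t\exp\int_0^t(a_u-\varphi_u)\,\de u$ is a nonnegative local martingale on $[0,\tau_\infty)$, so its paths are almost surely bounded. Since $f-\varphi=F'\ge B$,
\[
M_t\ge k_0e^{-\theta t}\cE^0_t\,|U_k(k_t,h_t)| .
\]
Convexity in $K$ gives $|U_k(k,h)|\ge k^{-\alpha}|U_k(1,h)|$ for $k\le1$. The function $|U_k(1,\cdot)|$ is positive and continuous by Theorem \ref{th:C11}. So $k_t$ stays away from zero, as required.

Along the closed loop $\Delta=0$. Letting $n\to\infty$ in \eqref{eq:dynkin} with $\tau=\tau_n$ gives $\E\int_0^\infty L\,\de t\le U(z)$. Hence the feedback is optimal and $\E[S_{\tau_n}]\to0$. For any control of finite cost, apply \eqref{eq:dynkin} at the times \eqref{eq:taun} of its own path. The terminal term tends to zero by \eqref{eq:cond}, which proves \eqref{eq:fund}. An optimal control must therefore satisfy $a=a^*(Z^{z,a})$ almost everywhere, so its state is the solution of the closed loop equation.
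\end{proof}

\section{$V$ is a Classical Solution of the HJB Equation}\label{sec:classical}

\begin{theorem}\label{th:main}
Let Assumptions \ref{ass:F} and \ref{ass:V} hold, together with one of the following:
\begin{enumerate}
\item[(a)] $\beta_0,\dots,\beta_m$ are linearly independent;
\item[(b)] $R=\infty$, and either $F$ is linear or $\theta>\theta_0$.
\end{enumerate}
Then $V\in C^2((0,\infty)^{m+1})$, and $V$ satisfies \eqref{eq:HJB} at every point. If $R=\infty$, the optimal feedback $\Gamma_V$ is then of class $C^1$.
\end{theorem}

Together with Proposition \ref{pr:finite}, this gives the following result for the Ramsey economy.

\begin{corollary}\label{co:ramsey}
Let $F(k)=Ak^\alpha-\delta k$ with $A,\delta>0$ and $\alpha\in(0,1)$, and let $R=\infty$ and $\bg<1$. If $\beta_1=\dots=\beta_m=0$, then $V$ is a $C^2$ solution of \eqref{eq:HJB} for every $\beta_0$ and every $\theta>0$. If $m=1$ and $\beta_0\cdot\beta_1=0$, then $V$ is a $C^2$ solution when $\theta>\theta_0$, and $V\equiv-\infty$ otherwise.
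\end{corollary}

In Subsections \ref{sub:id} and \ref{sub:quad} we assume (b), so that $\bg<1$.

\subsection{Second-Order Estimates}\label{sub:id}

We study the remainder in the first-order expansion of $U$ in the variables $(k,y)$:
\[
D(z,z')=U(z')-U(z)-\Lambda(z,z'),\qquad \Lambda(z,z')=U_x(z)(e^{x'-x}-1)+\nabla_yU(z)\cdot(y'-y).
\]
Let $\chi(t)=e^t-1-t$. By Proposition \ref{pr:convex} and Theorem \ref{th:C11}, for $|z'-z|\le1$,
\begin{equation}\label{eq:Dcrude}
U(z)\,\chi\Big(\frac{\Lambda(z,z')}{U(z)}\Big)\le D(z,z')\le CU(z)|z'-z|^2 .
\end{equation}
Let $Z$ be the optimal path from $z$, and let $Z'=Z^{z',a'}$ be any controlled path, with consumption $c'$. Put
\[
X=\frac{k'}k-1,\qquad Y=y'-y,\qquad \nu=\log\frac{c'}c,\qquad \varrho=\frac{F(k)+F'(k)(k'-k)-F(k')}{k}\ge0 .
\]
The noise cancels in $X$ and $Y$, which satisfy
\begin{equation}\label{eq:XY}
\dot X=(a-\varphi)X-a(e^\nu-1)-\varrho,\qquad \dot Y^i=r^i(e^{\nu-Y^i}-1).
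\end{equation}

\begin{lemma}\label{le:id}
Let $\tau$ be a bounded stopping time up to which $Z$, $Z'$ and $\log a'$ are bounded. Then
\[
D(z,z')\le\E\Big[\int_0^\tau\mathcal Q_t\,\de t+e^{-\theta\tau}D(Z_\tau,Z'_\tau)\Big],
\]
with equality if $a'$ is optimal from $z'$, where
\[
\mathcal Q=L\chi\big(-s(\nu-\gamma\cdot Y)\big)+aN\chi(\nu)+\sum_ir^iP^i\chi(\nu-Y^i)+N\varrho .
\]
\end{lemma}

\begin{proof}
Let $\Lambda_t=e^{-\theta t}\Lambda(Z_t,Z'_t)=P_t\cdot Y_t-N_tX_t$. By \eqref{eq:adj}, \eqref{eq:XY} and then \eqref{eq:FOC},
\[
\de\Lambda_t\doteq\Big(sL(\nu-\gamma\cdot Y)+aN\chi(\nu)+\sum_ir^iP^i\chi(\nu-Y^i)+N\varrho\Big)\de t .
\]
The discounted running cost along $Z'$ is $L'=Le^{-s(\nu-\gamma\cdot Y)}$. Hence $\de\Lambda_t+(L'-L)\,\de t\doteq\mathcal Q\,\de t$. Now subtract \eqref{eq:dynkin} for $Z$ from \eqref{eq:dynkin} for $Z'$.
\end{proof}

The upper bound in \eqref{eq:Dcrude} is too weak where the shadow prices are much smaller than $U$. To improve it we need lower bounds on the marginal value of capital, which are proved in Appendix \ref{app}.

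\begin{lemma}\label{le:marg}
If $F$ is linear, then $U\le C|U_x|$ everywhere. Otherwise $U\le C|U_x|$ for $k\ge1$, and $\ell(z,a^*(z))\le C\varphi(x)|U_x(z)|$ for $k\le1$.
\end{lemma}

\begin{lemma}\label{le:upper}
There is $\delta>0$ such that, whenever $|z'-z|\le\delta$,
\[
D(z,z')\le C\Big(|U_x(z)|(x'-x)^2+\sum_iU_{y_i}(z)(y_i'-y_i)^2\Big).
\]
\end{lemma}

\begin{proof}
Let $\Phi$ be given by \eqref{eq:Phi} along the optimal path from $z$. We first show that
\begin{equation}\label{eq:weight}
\E\int_0^\infty(L+\varphi N)\Phi^{3/2}\,\de t\le CN_0 .
\end{equation}
By \eqref{eq:adj}, $\de(N\Phi^{3/2})\doteq-(a+\varphi/2)N\Phi^{3/2}\,\de t$. So $N\Phi^{3/2}$ is a supermartingale and $\E\int_0^\infty\varphi N\Phi^{3/2}\,\de t\le2N_0$. Let $\vartheta=\inf\{t:k_t\ge1\}$ if $F$ is nonlinear, and $\vartheta=0$ otherwise. By Lemma \ref{le:marg}, $L\le C\varphi N$ before $\vartheta$, and $S_\vartheta\le CN_\vartheta$ on $\{\vartheta<\infty\}$. Since $S+\int L\,\de t$ is a nonnegative supermartingale and $\Phi$ is nonincreasing,
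\[
\E\int_\vartheta^\infty L\Phi^{3/2}\,\de t\le\E\big[S_\vartheta\Phi_\vartheta^{3/2};\vartheta<\infty\big]\le C\,\E\big[N_\vartheta\Phi^{3/2}_\vartheta;\vartheta<\infty\big]\le CN_0 .
\]
This proves \eqref{eq:weight}.

Now use the same open loop control $a'=a$ from $z'$. Then $\nu_t=x'_t-x_t$, and $|Z'-Z|\le\delta$ by Lemma \ref{le:flow}. Choose $\delta\le1$ so small that $\varphi(x+t)\ge\frac34\varphi(x)$ and $(e^t-1)/t\in[\frac34,\frac43]$ for all $x$ and all $0<|t|\le2\delta$. From $\dot\nu=f(x_t')-f(x_t)$ we obtain $\nu_t^2\le\nu_0^2\Phi_t^{3/2}$. From $2Y^i(\nu-Y^i)\le\frac32\nu^2-\frac43(Y^i)^2$ we obtain
\[
2Y^i(e^{\nu-Y^i}-1)\le2\nu^2-(Y^i)^2 .
\]
By \eqref{eq:adj} and $r^iP^i\le sL$, the drift of $P^i(Y^i)^2$ is therefore at most $2sL\nu^2-s\gamma_iL(Y^i)^2$. Hence
\[
s\gamma_i\,\E\int_0^\infty L(Y^i)^2\,\de t\le P^i_0(Y^i_0)^2+2s\,\E\int_0^\infty L\nu^2\,\de t .
\]
By \eqref{eq:f}, $\varrho\le C\varphi\nu^2$, and so $\mathcal Q\le C(L+\varphi N)\nu^2+CL|Y|^2$ by \eqref{eq:FOC}. Apply Lemma \ref{le:id} with $\tau=\tau_n$. By \eqref{eq:Dcrude}, the terminal term is at most $C\,\E[S_{\tau_n}]$, which tends to zero. The claim now follows from \eqref{eq:weight}.
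\end{proof}

\subsection{The Quadratic Problem}\label{sub:quad}

Fix $z$ and a direction $\zeta=(\xi_0,\eta_0)$. The processes $L,N,P,S$ and the times $\tau_n$ refer to the optimal path from $z$. For a progressively measurable process $v$, let $(\xi,\eta)$ solve the linearization of \eqref{eq:XY},
\begin{equation}\label{eq:lin}
\dot\xi=(a-\varphi)\xi-av,\qquad \dot\eta^i=r^i(v-\eta^i),
\end{equation}
with initial value $\zeta$. Define
\begin{gather*}
Q(v)=s^2L(v-\gamma\cdot\eta)^2+aNv^2+\sum_ir^iP^i(v-\eta^i)^2+w'(k)N\xi^2,\\
\mathcal K_n(v)=\E\Big[\int_0^{\tau_n}Q(v)\,\de t+\frac{(P\cdot\eta-N\xi)^2_{\tau_n}}{S_{\tau_n}}\Big],\qquad
\mathcal T_n(v)=\E\Big[N_{\tau_n}\xi_{\tau_n}^2+\sum_iP^i_{\tau_n}(\eta^i_{\tau_n})^2\Big].
\end{gather*}
The terminal term in $\mathcal K_n$ corresponds to the lower bound in \eqref{eq:Dcrude}, and $\mathcal T_n$ to the upper bound in Lemma \ref{le:upper}. The next lemma closes the gap between the two.

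\begin{lemma}\label{le:tail}
Suppose that $v$ is bounded on each $[0,\tau_n]$ and that $\sup_n\mathcal K_n(v)<\infty$. Then $\mathcal T_n(v)\to0$.
\end{lemma}

\begin{proof}
\emph{Step I: $\E\int_0^\infty Lv^2\,\de t<\infty$.} Let $\mu^i$ solve $\dot\mu^i=r^i(v^2-\mu^i)$ with $\mu^i_0=(\eta_0^i)^2$. Since $\eta^i_t$ is an average of $\eta^i_0$ and past values of $v$, Jensen's inequality gives $(\eta^i)^2\le\mu^i$. By \eqref{eq:adj},
\[
\de(P^i\mu^i)\doteq(r^iP^iv^2-s\gamma_iL\mu^i)\,\de t .
\]
Write $\|g\|_n^2=\E\int_0^{\tau_n}Lg^2\,\de t$. Summing over $i$ and using \eqref{eq:FOC}, we get the Hardy-type inequality
\begin{equation}\label{eq:hardy}
\bg^{-1}\|\gamma\cdot\eta\|_n^2\le\E\int_0^{\tau_n}L\,\gamma\cdot\mu\,\de t\le s^{-1}P_0\cdot\mu_0+\|v\|_n^2 .
\end{equation}
Therefore
\[
\|v\|_n\le\|v-\gamma\cdot\eta\|_n+\|\gamma\cdot\eta\|_n\le s^{-1}\mathcal K_n(v)^{1/2}+(s^{-1}P_0\cdot\mu_0)^{1/2}+\bg^{1/2}\|v\|_n .
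\]
As $\bg<1$, the sequence $\|v\|_n$ is bounded. By \eqref{eq:hardy}, also $\E\int_0^\infty L\mu^i\,\de t<\infty$.

\emph{Step II: the habit terms.} Fix $n$ and put $p_t=\exp(-\int_{\tau_n}^tr^i_u\,\de u)$. For $j>n$, \eqref{eq:adj} gives
\[
P^i_{\tau_n}=\E\Big[s\gamma_i\int_{\tau_n}^{\tau_j}L_tp_t\,\de t+p_{\tau_j}P^i_{\tau_j}\,\Big|\,\mathcal F_{\tau_n}\Big].
\]
Multiply by the bounded variable $\mu^i_{\tau_n}$ and let $j\to\infty$. Since $\mu^i_{\tau_n}p_t\le\mu^i_t$ and $\E[P^i_{\tau_j}]\le C\,\E[S_{\tau_j}]\to0$,
\[
\E\big[P^i_{\tau_n}(\eta^i_{\tau_n})^2\big]\le\E\big[P^i_{\tau_n}\mu^i_{\tau_n}\big]\le s\gamma_i\,\E\int_{\tau_n}^\infty L\mu^i\,\de t\longrightarrow0\qquad(n\to\infty).
\]

\emph{Step III: the capital term.} We have $(P\cdot\eta)^2\le CS\sum_iP^i(\eta^i)^2$. By Step II and the hypothesis, $\E[(N^2\xi^2/S)_{\tau_j}]$ is thus bounded in $j$. As $\E[S_{\tau_j}]\to0$, the Cauchy--Schwarz inequality yields
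\begin{equation}\label{eq:trans}
\E\big[N_{\tau_j}|\xi_{\tau_j}|\big]\to0 .
\end{equation}
Fix $n$ and put $\tilde\Phi_t=\Phi_t/\Phi_{\tau_n}\le1$ for $t\ge\tau_n$. By \eqref{eq:adj} and \eqref{eq:lin},
\[
\de(N\xi\tilde\Phi)\doteq-N\tilde\Phi(av+\varphi\xi)\,\de t,\qquad \de(N\tilde\Phi^2)\doteq-N\tilde\Phi^2(a+\varphi)\,\de t .
\]
Let $A_n=\E[N_{\tau_n}\xi_{\tau_n}^2]$. The first relation gives
\[
A_n=\E\Big[\xi_{\tau_n}\int_{\tau_n}^{\tau_j}N\tilde\Phi(av+\varphi\xi)\,\de t\Big]+\E\big[\xi_{\tau_n}(N\xi\tilde\Phi)_{\tau_j}\big],
\]
and the last term tends to zero as $j\to\infty$ by \eqref{eq:trans}. The second relation gives $\E[\xi_{\tau_n}^2\int_{\tau_n}^{\tau_j}N\tilde\Phi^2(a+\varphi)\,\de t]\le A_n$. By the Cauchy--Schwarz inequality,
\[
A_n\le A_n^{1/2}\Big(\E\int_{\tau_n}^\infty N(av^2+\varphi\xi^2)\,\de t\Big)^{1/2}.
\]
Since $w'\ge\alpha\varphi$, we conclude that $A_n\le\alpha^{-1}\E\int_{\tau_n}^\infty Q(v)\,\de t\to0$.
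\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\begin{proof}
It suffices to show that $U\in C^2$. Equation \eqref{eq:HJBlog} then holds everywhere by continuity, and the claim on $\Gamma_V$ follows from Lemma \ref{le:H}.

In case (a), $\cL$ is elliptic with constant coefficients, and $\cL U$ is locally Lipschitz by Theorem \ref{th:ae}. Interior regularity for Poisson's equation \citep[Chapter 4]{GT01} gives $U\in C^2$.

Assume (b). Fix $\zeta=(\xi_0,\eta_0)$ and put $q_\varepsilon(z)=2\varepsilon^{-2}D(z,z+\varepsilon\zeta)$. By \eqref{eq:Dcrude}, these functions are locally bounded, uniformly for small $\varepsilon$. Fix $z$ and two sequences $(z_j,\varepsilon_j)$ and $(\tilde z_j,\tilde\varepsilon_j)$ converging to $(z,0)$, with $\varepsilon_j,\tilde\varepsilon_j>0$. We prove that
\begin{equation}\label{eq:goal}
\limsup_jq_{\tilde\varepsilon_j}(\tilde z_j)\le\liminf_jq_{\varepsilon_j}(z_j)=:\underline q .
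\end{equation}
Passing to a subsequence, we may assume that $q_{\varepsilon_j}(z_j)\to\underline q$. We keep the notation of Subsection \ref{sub:quad} for the optimal path $Z$ from $z$. For fixed $n$, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $j\to\infty$ and are uniform in $\omega$ and $t\le\tau_n$.

\emph{Step I: lower bound.} Consider the optimal paths from $z_j$ and from $z_j+\varepsilon_j\zeta$. The noise is additive and the closed loop drift is locally Lipschitz. By Gronwall's lemma, on $[0,\tau_n]$ both paths are within $o(1)$ of $Z$ and within $O(\varepsilon_j)$ of each other. Let $X_j,Y_j,\nu_j,\mathcal Q_j$ be the processes of Subsection \ref{sub:id} for this pair. Since $\log a^*$ is locally Lipschitz, $v_j:=\nu_j/\varepsilon_j=O(1)$.

By \eqref{eq:XY}, $(X_j,Y_j)/\varepsilon_j$ differs by $o(1)$ from the solution of \eqref{eq:lin} with input $v_j$. Moreover $\chi(t)=\frac12t^2+O(t^3)$ as $t\to0$, and $\varrho=\frac12w'(k)X^2+o(X^2)$ as $X\to0$, locally uniformly in $k$. Hence $2\varepsilon_j^{-2}\mathcal Q_j=Q(v_j)+o(1)$. The equality case of Lemma \ref{le:id} and the lower bound in \eqref{eq:Dcrude} now give
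\[
q_{\varepsilon_j}(z_j)\ge\mathcal K_n(v_j)-o(1).
\]
By a diagonal argument, a subsequence of $(v_j)$ converges weakly in $L^2(\{t\le\tau_n\},\mathbb P\otimes\de t)$ for every $n$. The limit $v$ is progressively measurable and bounded on each $[0,\tau_n]$. The functional $\mathcal K_n$ is convex and continuous on this $L^2$ space, hence weakly lower semicontinuous. Therefore
\[
\sup_n\mathcal K_n(v)\le\underline q<\infty .
\]

\emph{Step II: upper bound.} Fix $n$, and let $\tilde c_j$ be the optimal consumption from $\tilde z_j$. From $\tilde z_j+\tilde\varepsilon_j\zeta$, consume $\tilde c_je^{\tilde\varepsilon_jv}$ up to $\tau_n$. In \eqref{eq:XY} we then have $\nu=\tilde\varepsilon_jv$, so $(X,Y)=\tilde\varepsilon_j(\xi,\eta)+o(\tilde\varepsilon_j)$, where $(\xi,\eta)$ solves \eqref{eq:lin} with input $v$. In particular, for large $j$ capital stays positive and Lemma \ref{le:id} applies with $\tau=\tau_n$. Expand $\mathcal Q$ as in Step I, and estimate the terminal term by Lemma \ref{le:upper}. This gives
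\[
\limsup_jq_{\tilde\varepsilon_j}(\tilde z_j)\le\E\int_0^{\tau_n}Q(v)\,\de t+C\,\mathcal T_n(v)\le\underline q+C\,\mathcal T_n(v),
\]
with $C$ independent of $n$. Lemma \ref{le:tail} yields \eqref{eq:goal}.

\emph{Step III: conclusion.} The two sequences were arbitrary. So for every $z$ the limit $q(z)$ of $q_\varepsilon(z')$ as $(z',\varepsilon)\to(z,0^+)$ exists. This implies that $q$ is continuous and that $q_\varepsilon\to q$ locally uniformly. On the other hand,
\[
D(z,z+\varepsilon\zeta)=U(z+\varepsilon\zeta)-U(z)-\varepsilon\,\partial_\zeta U(z)-U_x(z)\chi(\varepsilon\xi_0),
\]
so $q_\varepsilon\to\partial_\zeta^2U-\xi_0^2U_x$ in the sense of distributions. Thus $\partial^2_\zeta U$ is continuous for every $\zeta$. By polarization, $U\in C^2$.
\end{proof}

\subsection{A Cap Can Destroy Classical Regularity}

The condition $R=\infty$ cannot be removed from Theorem \ref{th:main}(b).

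\begin{proposition}\label{pr:counter}
Let $m=1$, $\beta_0=\beta_1=0$, $F(k)=k$, $R=\theta=\rho_1=1$, $\sigma=3$ and $\gamma_1=\frac12$. Then $V$ is finite, but $h\mapsto V(1,h)$ is not twice differentiable at $h=1$.
\end{proposition}

\begin{proof}
The running cost is $h/c^2$. The plan $c=k$ costs $U_0(k,h)=(k+h)/(2k^2)$, so $U\le U_0$. For $u\in C^1$ put
\[
Gu(c)=hc^{-2}+(k-c)u_k+(c-h)u_h-u .
\]
Along an admissible path, $k$ is nondecreasing and $h_t\le h_0\vee k_t$, so $U_0$ is bounded. Hence, if $0\le u\le U_0$, the cost of the path equals $u(k_0,h_0)+\int_0^\infty e^{-t}Gu(c_t)\,\de t$.

The function $GU_0$ is convex in $c$ and vanishes at $c=k$, where its derivative is $(k-h)/k^3$. So $GU_0\ge0$ on $(0,k]$ if $h\ge k$. Next let $U_1=k^{-3/2}h^{1/2}$ and $\pi=U_1(\frac3{2k}+\frac1{2h})$. By the inequality of arithmetic and geometric means, $\pi\ge2U_1k^{-3/4}h^{-1/4}$ and
\[
GU_1=hc^{-2}+c\pi-3U_1\ge3(h\pi^2/4)^{1/3}-3U_1\ge0 .
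\]
Let $u$ equal $U_0$ on $\{h\ge k\}$ and $U_1$ on $\{h<k\}$. Since $U_0-U_1=(\sqrt k-\sqrt h)^2/(2k^2)$, we have $u\in C^1$ and $0\le u\le U_0$. As $Gu\ge0$, it follows that $U\ge u$. Thus $U(1,h)=U_0(1,h)$ for $h\ge1$.

From $(1,1-\varepsilon)$, use the feedback $c=k-(k-h)/6$. Then $k_t-h_t=\varepsilon e^{-2t/3}$, $k_t=1+O(\varepsilon)$, and $GU_0=-(k_t-h_t)^2/12+O(\varepsilon^3)$. Therefore
\[
U(1,1-\varepsilon)\le U_0(1,1-\varepsilon)-\varepsilon^2/28+O(\varepsilon^3).
\]
Since $U_0$ is smooth, $U(1,\cdot)$ has no second-order Taylor expansion at $1$.
\end{proof}

\appendix

\section{Proofs of Proposition \ref{pr:finite} and Lemma \ref{le:marg}}\label{app}

Let $\bar h^i$ be the $i$th habit for the plan $c\equiv1$, started from $1$, and put $\Psi_t=\prod_i(1\vee\bar h^i_t)^{s\gamma_i}$. For $p>0$, let $\lambda_i(p)=(\frac{p-1}2\beta_i\cdot\beta_i-\rho_i)^+$. For each $\varepsilon>0$, the generator of $\bar h^i$ maps $(1+h)^p$ to a function bounded above by $(p\lambda_i(p)+\varepsilon)(1+h)^p+C_{p,\varepsilon}$. Hence
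\[
\E\big[(1+\bar h^i_t)^p\big]\le C_{p,\varepsilon}\,e^{(p\lambda_i(p)+\varepsilon)t}.
\]
Suppose that $\theta>\theta_0$. Apply H\"older's inequality with exponents $\bg/\gamma_i$, and take $p=\kappa s\bg$ with $\kappa>1$ close to $1$. We obtain $\theta'<\theta$ such that
\begin{equation}\label{eq:Psi}
\E[\Psi_t]\le\E[\Psi_t^\kappa]^{1/\kappa}\le Ce^{\theta't}.
\end{equation}
Also $\E[\sup_{t\le T}\Psi_t]<\infty$ for every $T$, by the moment bounds for linear equations.

\begin{proof}[Proof of Proposition \ref{pr:finite}]
Let $\theta>\theta_0$ and use the feedback $c=(R\wedge1)(k\wedge1)$. Then $h^i_t\le(1\vee h^i_0)\bar h^i_t$. For $q>0$, the generator of $k$ maps $k^{-q}$ to
\[
qk^{-q}\Big(a-f+\frac{q+1}2\beta_0\cdot\beta_0\Big).
\]
This is bounded above, because $a\le1$, $f\ge B$ and $f(-\infty)=\infty$. Hence $\E[c_t^{-q}]$ grows at most linearly in $t$, for every $q$. By \eqref{eq:Psi} and H\"older's inequality, the cost is finite.

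Under the hypotheses of the second claim, $\theta_0\ge\theta>0$, and so $(\cE^1_t)^{s\gamma_1}=e^{\theta_0t}\cE(s\gamma_1\beta_1\cdot W_t)$. Fix $T$, and let $\tilde\E$ be the expectation with density $\cE(s\gamma_1\beta_1\cdot W_T)$. As $\beta_0\cdot\beta_1=0$, the process $\beta_0\cdot W$ is still a martingale under the new measure. So every admissible plan satisfies $\tilde\E\int_0^Tc_t\,\de t\le k_0+T\sup F$. Since $h_t\ge h_0\cE^1_t$, Jensen's inequality shows that its cost is at least
\[
h_0^{s\gamma_1}\,\tilde\E\int_0^Tc_t^{-s}\,\de t\ge h_0^{s\gamma_1}\,T\,(k_0/T+\sup F)^{-s}.
\]
The right side tends to infinity with $T$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:marg}]
Write $\mathbf 1$ for a vector of ones. If $F$ is linear, then $U(z+t\mathbf 1)=e^{-s(1-\bg)t}U(z)$. Hence $|U_x|=s(1-\bg)U+\sum_iU_{y_i}\ge s(1-\bg)U$.

Now let $F$ be nonlinear and $\theta>\theta_0$. Put $\ell^*=\ell(z,a^*(z))$. By Lemma \ref{le:H} and Theorem \ref{th:C11}, $H(z,\nabla U)$ differs from $\sigma\ell^*+fU_x$ by at most $CU$. Theorems \ref{th:C11} and \ref{th:ae} therefore give
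\begin{equation}\label{eq:lstar}
\sigma\ell^*\le CU+f|U_x|
\end{equation}
almost everywhere, and everywhere by continuity. In particular, $\ell^*\le CU$ for $k\ge1$.

\emph{Step I: the cost of raising all habits.} Fix $k\ge1$. Optimal consumption is $c^*=(\ell^*)^{-1/s}h^\gamma$, and \eqref{eq:FOC} gives $\rho_ic^*U_{h^i}\le s\ell^*$. So $U_{h^i}\le CU^{1+1/s}/h^\gamma$, that is,
\[
\sum_i\big|\partial_{h^i}U^{-1/s}\big|\le C_1/h^\gamma
\]
for a constant $C_1$. Fix $h$ and let $g(t)=t/(h+t\mathbf 1)^\gamma$. This function is continuous, satisfies $g(\lambda t)\ge\lambda^{1-\bg}g(t)$ for $\lambda\ge1$, and increases from $0$ to $\infty$. For $0<u\le t$ we have $(h+u\mathbf 1)^\gamma\ge(u/t)^{\bg}(h+t\mathbf 1)^\gamma$. Integration in $u$ yields
\[
U(k,h+t\mathbf 1)^{-1/s}\ge U(k,h)^{-1/s}-\frac{C_1}{1-\bg}\,g(t).
\]
Let $\delta=(1-\bg)/(2C_1)$, and define $c_1$ by $g(c_1)=\delta U(k,h)^{-1/s}$. Then
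\begin{equation}\label{eq:c1}
U(k,h+c_1\mathbf 1)\le2^sU(k,h).
\end{equation}
By \eqref{eq:hbounds}, the left side is at least $C^{-1}(c_1/k)^s\delta^{-s}U(k,h)$. Hence $c_1\le C_2k$ for a constant $C_2$.

\emph{Step II: the case $k\ge1$.} Let $\lambda,T,M>1$. From $(Mk,h)$, consume at the constant rate $\lambda c_1$ until $\tau=T\wedge\inf\{t:k_t\le k\}$. For $t\le\tau$, \eqref{eq:voc} gives $h^i_t\le(h^i+\lambda c_1)\bar h^i_t$. The running cost is therefore at most
\[
g(\lambda c_1)^{-s}\Psi_t\le\lambda^{-s(1-\bg)}\delta^{-s}U(k,h)\Psi_t .
\]
By \eqref{eq:hbounds} and \eqref{eq:c1}, $U(k_\tau,h_\tau)\le2^s\lambda^{s\bg}\Psi_\tau U(k,h)$. Since $F_0\ge0$, \eqref{eq:voc} also shows that $\{\tau<T\}$ is contained in
\[
\Omega_M=\Big\{\sup_{t\le T}\frac1{\cE^0_t}+C_2\lambda\int_0^T\frac{\de t}{\cE^0_t}\ge M\Big\}.
\]
This event does not depend on $(k,h)$, and its probability tends to zero as $M\to\infty$. Proposition \ref{pr:DPP} and \eqref{eq:Psi} give
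\[
\frac{U(Mk,h)}{U(k,h)}\le C\lambda^{-s(1-\bg)}+2^s\lambda^{s\bg}\Big(Ce^{-(\theta-\theta')T}+\E\Big[\sup_{t\le T}\Psi_t;\Omega_M\Big]\Big).
\]
Choose $\lambda$, then $T$, then $M$, so that the right side is at most $\frac12$. Convexity in $k$ gives
\[
(M-1)|U_x(k,h)|\ge U(k,h)-U(Mk,h)\ge\tfrac12U(k,h).
\]

\emph{Step III: the case $k\le1$.} Since $U$ is convex and nonincreasing in $K=k^{1-\alpha}$, we have $U(k,h)\le U(1,h)+|U_K(k,h)|$. By Step II, $U(1,h)\le C|U_K(1,h)|\le C|U_K(k,h)|$. Using \eqref{eq:f0}, we obtain
\[
U\le C|U_K|=\frac{C}{1-\alpha}\,k^{\alpha-1}|U_x|\le C\varphi|U_x| .
\]
Together with \eqref{eq:lstar} and $f\le C\varphi$, this gives $\ell^*\le C\varphi|U_x|$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aleandri et al.(2025)]{ABG25}
M.~Aleandri, A.~Bondi and F.~Gozzi. Stochastic internal habit formation and optimality. arXiv:2502.05081, 2025.

\bibitem[Bambi and Gozzi(2020)]{BG20}
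M.~Bambi and F.~Gozzi. Internal habits formation and optimality. \emph{J. Math. Econom.}, 91:165--172, 2020.

\bibitem[Cannarsa and Sinestrari(2004)]{CS04}
P.~Cannarsa and C.~Sinestrari. \emph{Semiconcave Functions, Hamilton--Jacobi Equations, and Optimal Control}. Birkh\"auser, 2004.

\bibitem[Carroll et al.(1997)]{COW97}
C.~D. Carroll, J.~Overland and D.~N. Weil. Comparison utility in a growth model. \emph{J. Econ. Growth}, 2:339--367, 1997.

\bibitem[Carroll et al.(2000)]{COW00}
C.~D. Carroll, J.~Overland and D.~N. Weil. Saving and growth with habit formation. \emph{Amer. Econ. Rev.}, 90:341--355, 2000.

\bibitem[Claisse et al.(2016)]{CTT16}
J.~Claisse, D.~Talay and X.~Tan. A pseudo-Markov property for controlled diffusion processes. \emph{SIAM J. Control Optim.}, 54:1017--1029, 2016.

\bibitem[Gilbarg and Trudinger(2001)]{GT01}
D.~Gilbarg and N.~S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

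\bibitem[Huang and Khalili(2019)]{HK19}
Y.-J. Huang and S.~Khalili. Optimal consumption in the stochastic Ramsey problem without boundedness constraints. \emph{SIAM J. Control Optim.}, 57, 2019. arXiv:1805.07532.

\bibitem[Kamma and Pelsser(2025)]{KP25}
T.~Kamma and A.~Pelsser. Dual formulation of the optimal consumption problem with multiplicative habit formation. arXiv:2502.13678, 2025.

\bibitem[Kramkov and S\^irbu(2006)]{KS06}
D.~Kramkov and M.~S\^irbu. On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 16:1352--1384, 2006.

\bibitem[Ryder and Heal(1973)]{RH73}
H.~E. Ryder and G.~M. Heal. Optimal growth with intertemporally dependent preferences. \emph{Rev. Econ. Stud.}, 40:1--31, 1973.

\bibitem[Santos(1991a)]{S91a}
M.~S. Santos. Smoothness of the policy function in discrete time economic models. \emph{Econometrica}, 59:1365--1382, 1991.

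\bibitem[Santos(1991b)]{S91b}
M.~S. Santos. On the policy function in continuous time economic models. Working Paper 91-04, Universidad Carlos III de Madrid, 1991.

\bibitem[Strulovici and Szydlowski(2015)]{SS15}
B.~Strulovici and M.~Szydlowski. On the smoothness of value functions and the existence of optimal strategies in diffusion models. \emph{J. Econom. Theory}, 159:1016--1055, 2015.

\end{thebibliography}

\end{document}
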